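# Beyond the Mean and Standard Deviation: A Dichotomy for Membership Inference under Gaussian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Biological measurements drift, so an adversary rarely holds the sample that entered a study. Berrang, Ryan and Wooldridge found that real drift nearly defeats two standard membership inference attacks on means and standard deviations. They asked whether a stronger attacker could exploit drift, and whether it could serve as a defense. We answer both questions in a Gaussian model. Each of $n$ participants has $k$ stable traits, and each of $m$ features is an affine function of these traits plus independent noise that is redrawn at every visit.

Our main result classifies all deterministic, symmetric per-feature summaries that include the exact mean. If the summary is a function of the mean and standard deviation, every attack has advantage $O(k/\sqrt n)$, however large $m$ is. **Every other such summary, even one that adds a single bit, lets the advantage tend to 1 as $m\to\infty$.** This holds for $k\ge2$, when the feature parameters are drawn from a density and known to the adversary. For $k\ge3$ and $n\ge10$, the limiting table determines all participants' traits, up to order and a reflection.

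This theorem gives no rate, but for the median we prove one. With $k\ge n^{\varepsilon}$ traits, isotropic loadings and test–retest correlations bounded below, an explicit attack on means, standard deviations and medians needs only $O(n)$ features and no reference data.

## 1 Introduction

A study that measures many features on a cohort usually publishes a table with one row of summary statistics per feature. Given a person's record, an adversary can use this table to decide whether that person took part [2, 12, 22]. For independent features, the attack works once the number of features $m$ is comparable to the pool size $n$.

Berrang, Ryan and Wooldridge [5] showed that this picture changes when the adversary's sample comes from a later visit. On longitudinal microRNA data, the $L_1$ and likelihood-ratio attacks fell almost to chance. They also found that the attacks often confuse participants with outsiders who have the same disease. Their work leaves open whether drift protects participants against all attacks, and their bound does not cover correlated features.

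We show that the answer depends on which statistics the table contains. We model the part of a person that survives between visits by $k$ traits, shared across any number of correlated features. Members and non-members come from the same cohort distribution, so all the advantage we measure concerns individual membership.

**Contributions.** Within this model, we prove the following.

- **Drift protects means and standard deviations.** When $n\gg k^2$, no attack has appreciable advantage, for any number of features and any loadings (Theorem 4.1).
- **Nothing else can be added.** Our main result concerns any deterministic symmetric summary that includes the mean and is not a function of the mean and standard deviation. With at least two traits, and known feature parameters drawn from a density, the advantage tends to 1 as features accumulate (Theorem 4.2). The summary need only be measurable.
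- **For the median, the failure comes early.** With $k=\lceil n^\varepsilon\rceil$ traits for $0<\varepsilon<1/2$, isotropic loadings and test–retest correlations bounded below, means and standard deviations are safe for every $m$. Adding medians exposes members at $m=O(n)$, to an adversary without reference data (Theorem 5.1).

**Takeaway.** One might expect leakage to grow gradually as a table gains more statistics. In our model, and in the limit of many features, it jumps. The conventional pair of mean and standard deviation is a maximal safe deterministic summary.

**Paper outline.** Section 2 collects the tools we use and Section 3 defines the model. Section 4 states the dichotomy, and Section 5 gives the attack on medians. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Background

### 2.1 Summary Statistics

For $x\in\mathbb R^n$, let $\hat\mu$ and $\hat\sigma$ be the sample mean and standard deviation. A *summary* is a Borel map $T$ from $\mathbb R^n$ to a Euclidean space that is invariant under permutations of its arguments. It is *basic* if it agrees almost everywhere with a Borel function of $(\hat\mu,\hat\sigma)$.

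### 2.2 Mathematical Tools

We use the following published results.

- **Ungar's theorem [23].** The lines joining $n$ distinct, non-collinear points of the plane have at least $n-1$ different directions.
- **Elliptic regularity [13].** Let $L$ be a differential operator with smooth coefficients whose principal symbol has no nonzero real root at any point. Every distributional solution of $Lg=0$ is smooth.
- **Semialgebraic sets [7].** They are closed under projection and stratify into finitely many smooth manifolds. Discrete ones are finite, and those with empty interior lie in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets over an open set has a selection that is smooth on a dense open subset.
- **Bertini's theorem [16].** An irreducible complex homogeneous polynomial stays irreducible on a generic linear subspace of dimension at least 3.
- **Reflection groups [9, 14].** A finite irreducible real reflection group of rank $N\ge9$ has type $A_N$, $B_N$ or $D_N$. The last two contain no reflection subgroup of type $A_N$. The automorphism group of the root system $A_N$ is $S_{N+1}\times\{\pm1\}$.
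- **Gaussian analysis [15].** Polynomials of degree $d$ in Gaussian variables satisfy $\|R\|_4\le3^{d/2}\|R\|_2$. If standard Gaussian vectors $u,u'$ have cross-covariance $cI$, then $\operatorname{Cov}(f(u),g(u'))=\sum_{d\ge1}c^d\langle f_d,g_d\rangle$, where $f_d,g_d$ are the degree-$d$ Hermite components (Mehler's formula).

We write $\mathrm{He}_r$ for the monic Hermite polynomial of degree $r$.

## 3 Threat Model

**Setting.** Individuals $0,1,\dots,n$ have independent traits $z_i\sim\mathcal N(0,I_k)$. The pool consists of individuals $1,\dots,n$, whose traits form the rows of a matrix $Z$ and have average $\bar z$. Feature $j$ has parameters

$$\theta_j=(\mu_j,a_j,\sigma_j)\in\mathbb R\times\mathbb R^k\times(0,\infty),$$

which are its cohort mean, its loading and its noise level. They are independent of the traits and the noise. The study measures

$$x_{ij}=\mu_j+\langle a_j,z_i\rangle+\sigma_j\varepsilon_{ij}$$

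and publishes the *table* with rows $T(x_{1j},\dots,x_{nj})$, $j\le m$.

**Drifted adversarial knowledge.** Under hypothesis $H_b$, $b\in\{0,1\}$, the adversary holds a later sample of individual $b$:

$$v_j=\mu_j+\langle a_j,z_b\rangle+\sigma_j\varepsilon'_j .$$

All noise variables are independent standard normals. The target is a member under $H_1$. Under $H_0$ the target is a non-member with the same condition, since any disease shift is part of $\mu_j$. Feature $j$ has test–retest correlation $\rho_j=|a_j|^2/(|a_j|^2+\sigma_j^2)$.

The advantage $\mathrm{Adv}_m(T)$ is the total variation distance between the laws of the parameters, table and sample under $H_1$ and $H_0$. The minimum error under equal priors is $(1-\mathrm{Adv}_m(T))/2$.

**Why this model.** It offers an explanation for the individual-specific drift reported in [5]. A member's own drift $\sigma_j(\varepsilon'_j-\varepsilon_{1j})$ cancels the noise that the member contributed to the table. Another person's drift has the same distribution but leaves that noise in the sample, where an attack can detect it.

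## 4 Theoretical Analysis

We first bound the leakage of basic summaries.

**Theorem 4.1 (Protection).** *Let $n\ge k+3$ and let $T$ be basic. For every $m$ and all feature parameters,*

$$\mathrm{Adv}_m(T)\le\frac{k+1}{2\sqrt{n-2}} .$$

Our main theorem says that this protection does not survive any deterministic refinement.

**Theorem 4.2 (Exposure).** *Let $n\ge3$ and $k\ge2$. Let the $\theta_j$ be drawn independently from a distribution with a Lebesgue density. Let $T$ be a summary that has the mean as a coordinate and is not basic.*

*(a) Almost surely, the parameters and the infinite table determine a finite list of matrices that contains $Z$. Moreover, $\mathrm{Adv}_m(T)\to1$ as $m\to\infty$.*

*(b) If $k\ge3$ and $n\ge10$, they almost surely determine $z_1,\dots,z_n$ up to order and the simultaneous reflection $z_i\mapsto2\bar z-z_i$.*

> **Assumptions and Tightness of Theorem 4.2**
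>
> **Feature diversity.** Baselines, loadings and noise levels must vary between features. Their density may be supported on an arbitrarily small ball, so the noise may be arbitrarily large compared with the traits.
>
> **Regularity.** $T$ may be discontinuous and may depend arbitrarily on $n$.
>
> **Tightness.** The reflection in (b) cannot be removed, because it preserves the law of the table of means and ranges. Determinism is also needed for (a), as shown below.

**Idea of the proof.** Suppose the traits could be deformed continuously without changing the law of the table. This would give polynomial vector fields that annihilate the Gaussian smoothings of an indicator function at every noise level.

An indicator has to jump, and the normal lines at a jump turn out to be orthogonal to these fields along their whole length. A general line in such a family has at most $n-3$ focal points. By Ungar's theorem, it meets the hyperplanes $u_i=u_j$ in at least $n-2$ points. Some crossing is therefore not focal, and this forces the deformation to preserve ties between participants. With two or more traits, the only deformations of the centered traits that preserve all ties are dilations, which are easily excluded.

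### 4.1 Special Cases

**Common statistics.** For $n\ge3$, Theorem 4.2 applies to the mean together with any of the following:

- the median, rounded to any precision;
- the maximum or the range;
- the number of values above a fixed threshold;
- the single bit that says whether the median exceeds the mean.

**A randomized exception.** Let $\omega$ be the centered data column, scaled to unit length. Publish $\hat\mu$, $\hat\sigma$ and a random bit with success probability $(1+\sum_i\omega_i^3)/2$. The cubic is a spherical harmonic on the sum-zero hyperplane. By the Funk–Hecke formula, the law of the table depends only on the moments of the traits up to order three. For $k=2$ these are nine numbers, so no finite list exists when $n\ge5$.

### 4.2 Interpretation

Means and standard deviations are invariant under the rotations of $\mathbb R^n$ that fix the all-ones vector. These rotations mix participants and preserve Gaussian noise, so the table sees only the first two moments of the traits.

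It is natural to expect that adding skewness would reveal just the third moments. Theorem 4.2 rules this out for the exact statistic. Its sampling distribution, observed over many features, already pins down the individuals.

> **Theoretical Findings**
>
> Let $2\le k\ll\sqrt n$, with known feature parameters drawn from a density. Among deterministic summaries that include the mean, the limiting advantage is either $O(k/\sqrt n)$ or exactly 1. The first case occurs precisely for functions of the mean and standard deviation.

## 5 An Explicit Attack on Medians

Theorem 4.2 uses an informed adversary and gives no bound on $m$. For the median we remove both restrictions, at the price of more traits. Define

$$\Lambda=\sum_{j=1}^m\frac{\mathrm{med}_j-\hat\mu_j}{\hat\sigma_j}\;\mathrm{He}_r\!\left(\frac{v_j-\hat\mu_j}{\hat\sigma_j}\right),\qquad c_q=\frac1{m^2}\sum_{j\ne l}|\cos\angle(a_j,a_l)|^q .$$

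The score $\Lambda$ uses only the table and the later sample. It is unchanged by shifting or rescaling any feature.

**Theorem 5.1 (Median Attack).** *Fix $\rho\in(0,1)$ and $r\in\{5,9,13,\dots\}$. There is a constant $C=C(r,\rho)$ such that the following holds whenever $n\ge C$ and all $\rho_j\ge\rho$. The test that declares membership when $\Lambda>m\rho^r/n$ satisfies*

$$\mathrm{FPR}+\mathrm{FNR}\le C\left(\frac nm+c_1+n\,c_r\right).$$

Suppose the loadings are *isotropic*, meaning that their directions are independent and uniform. Then $\mathbb E c_q\le(q/k)^{q/2}$. For $k\ge n^\varepsilon$, choosing $r>2/\varepsilon$ gives total error at most $Cn/m+o(1)$ as $n\to\infty$.

For example, let $k=\lceil n^{0.1}\rceil$. Without the medians, every attack has advantage $O(n^{-0.4})$ for all $m$. With them, $O_\rho(n)$ features give error below 1%.

The high degree is what isolates the individual. Chance resemblance to other participants enters at a high power and is suppressed, while a member's own contribution shrinks only by a constant factor.

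## 6 Related Work

**Attacks on summary statistics.** Homer et al. [12] and Sankararaman et al. [22] studied allele frequencies, and Backes et al. [2] studied microRNA data. Dwork et al. [8] trace members from noisy marginals using one reference sample. Murakonda et al. [20] treat graphical models. Azize and Basu [1] analyze misspecified targets for means of independent features, and sketch an extension to estimators such as the median. Haghifam et al. [11] show that attacks on means can need many reference samples when the covariance is unknown. The closest work is [5], which poses the question we study. We know of no earlier classification of the summaries that drift protects.

**Privacy from randomness in the data.** Theorem 4.1 is a guarantee in the spirit of noiseless and distributional privacy [4, 6]. Its proof uses classical normal theory.

**Reconstruction.** Kasiviswanathan et al. [17] reconstruct a sensitive attribute from broad classes of statistics when the other attributes are known. Recovering points from complete one-dimensional projections is a classical problem [21] that remains active [18]. In Theorem 4.2, each noisy projection is seen only through its mean and one arbitrary further statistic.

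**Borrowed ideas.** The link between Laplacians and foliations with orthogonal geodesics appears in the work of Mendes and Radeschi [19]. They assume an algebra closed under the Laplacian, which we do not have. Counting focal points is classical line geometry, and Lemma A.4 uses parallel redrawings [25]. Passing from generic coincidences to linear symmetries follows the pattern of [10]. Amplifying correlations with high-degree polynomials is a known device [24].

## 7 Conclusion

In the stable-trait model with $n\gg k^2$, drift defends means and standard deviations against every attack. Under the assumptions of Theorem 4.2, it defends no deterministic refinement of them as features accumulate. Evidence that a table of means and standard deviations resists attack therefore need not carry over to the same table with one more column.

**Limitations and future work.** Our results are mathematical, and we have not fitted the model to data. Theorem 4.1 relies on Gaussian noise on the scale at which the statistics are computed. Theorem 4.2 may require far more features than any assay provides, and the constant in Theorem 5.1 grows quickly with $r$. We leave open the case of a single trait, summaries that omit or round the mean, and a classification of randomized summaries.

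## A Proofs

### A.1 Proof of Theorem 4.1

Let $S=\sum_{i=1}^n(z_i-\bar z)(z_i-\bar z)^\top$. Given the traits, the features are independent, and for each feature:

- $\hat\mu_j\sim\mathcal N(\mu_j+\langle a_j,\bar z\rangle,\sigma_j^2/n)$;
- independently, $(n-1)\hat\sigma_j^2/\sigma_j^2$ is noncentral $\chi^2_{n-1}$ with parameter $a_j^\top Sa_j/\sigma_j^2$.

The adversary's view is thus obtained from $(z_b,\bar z,S)$ by the same channel under both hypotheses. Data processing and Pinsker's inequality give $\mathrm{Adv}_m(T)^2\le\frac12I(z_1;\bar z,S)$.

An orthogonal change of variables gives $S=\sum_{i=1}^{n-1}g_ig_i^\top$, where the $g_i$ are independent standard Gaussian vectors, independent of $\bar z$, and $g_1=\sqrt{n/(n-1)}\,(z_1-\bar z)$. Hence

$$I(z_1;\bar z,S)=I(z_1;\bar z)+I(g_1;S)=\frac k2\log\frac n{n-1}+h(n-1)-h(n-2).$$

Here $h(\nu)$ is the entropy of the Wishart law with $\nu$ degrees of freedom. With $\psi$ the digamma function,

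$$h(\nu)=\sum_{i=0}^{k-1}\left[\log\Gamma\!\left(\tfrac{\nu-i}2\right)-\tfrac{\nu-k-1}2\,\psi\!\left(\tfrac{\nu-i}2\right)\right]+\frac{\nu k}2+\text{const}.$$

Since $\psi'(t)\ge1/t$, for $\nu\ge k+1$ we have

$$h'(\nu)=\frac k2-\frac{\nu-k-1}4\sum_{i=0}^{k-1}\psi'\!\left(\tfrac{\nu-i}2\right)\le\frac{k(k+1)}{2\nu}.$$

So the mutual information is at most $k(k+2)/(2(n-2))$, and the bound follows. ∎

### A.2 Proof of Theorem 4.2

Let $V=\{u\in\mathbb R^n:\sum_iu_i=0\}$ and $N=n-1$. Let $U=Z-\mathbf 1\bar z^\top\in V^k$ be the centered trait matrix. We call the hyperplanes $\{u_i=u_j\}$ of $V$ *mirrors*.

Since $T$ is not basic, there are a coordinate $T_l$ and a rational $q$ such that $f=\mathbb 1\{T_l\le q\}$ is not basic. Put $F_\sigma(x)=\mathbb Ef(x+\sigma\varepsilon)$, with $\varepsilon\sim\mathcal N(0,I_n)$. This function is entire in $x$ and real analytic in $(x,\sigma)$.

Let $\mathcal P$ be the set of homogeneous Taylor components of positive degree, at $u=0$, of the functions $u\mapsto F_\sigma(\mu\mathbf 1+u)$ on $V$, for rational $\mu$ and $\sigma>0$. It is a countable set of symmetric polynomials.

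Let $\nu_Z$ be the law of a pair (feature parameters, table row) given $Z$. We claim that

$$\nu_Z=\nu_{Z'}\ \Longrightarrow\ \bar z=\bar z'\ \text{ and }\ P(Ua)=P(U'a)\ \text{ for all }P\in\mathcal P,\ a\in\mathbb R^k.\tag{1}$$

Indeed, the conditional expectations of $\hat\mu$ and $f$ agree on a set of parameters of positive Lebesgue measure. By analyticity they agree for all $(\mu,a,\sigma)$. The first equality gives $\bar z=\bar z'$. In the second, replace $\mu$ by $\mu-\langle a,\bar z\rangle$ and expand in $a$.

Let $\mathcal X$ be the space of polynomial vector fields $X:V\to V$ such that $\langle X,\nabla P\rangle\equiv0$ for all $P\in\mathcal P$. We also view $X$ as the operator $\langle X,\nabla\rangle$. The space $\mathcal X$ is spanned by countably many homogeneous fields, and it is invariant under permutations of the coordinates. By continuity, each $X\in\mathcal X$ annihilates $u\mapsto F_\sigma(\mu\mathbf 1+u)$ for all real $\mu$ and $\sigma>0$.

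Write $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ on $V$.

**Lemma A.1 (Slicing).** *There is a measurable $g:V\to\{0,1\}$, not almost everywhere constant, such that $X(g*\gamma_\sigma)=0$ for all $X\in\mathcal X$ and $\sigma>0$. Moreover, one of the following holds:*

*(i) some $X_0\in\mathcal X$ has $\langle X_0(u),u\rangle\not\equiv0$;*

*(ii) $g(\lambda u)=g(u)$ for all $\lambda>0$.*

*Proof.* Put $g_\tau(w)=f(\tau\mathbf 1+w)$ for $w\in V$. As a function of $\mu$, $F_\sigma(\mu\mathbf 1+u)$ is the convolution of $\tau\mapsto(g_\tau*\gamma_\sigma)(u)$ with a one-dimensional Gaussian. Gaussian convolution is injective on bounded functions. So for fixed $(X,u,\sigma)$, we have $X(g_\tau*\gamma_\sigma)(u)=0$ for almost every $\tau$. Using countably many triples and continuity, almost every $\tau$ works for all triples at once.

Since $f$ is not basic, we can choose such a $\tau$ for which $g_\tau$ is not almost everywhere radial. If (i) holds, take $g=g_\tau$.

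Otherwise every $X\in\mathcal X$ annihilates radial functions. For bounded $g$, the value $(g*\gamma_\sigma)(\sigma^2u)$ is a positive radial factor times $\int g(w)e^{\langle u,w\rangle-|w|^2/2\sigma^2}dw$. For homogeneous $X\in\mathcal X$, the identity $X(g*\gamma_\sigma)\equiv0$ is therefore equivalent to

$$\int_0^\infty R^Ne^{-R^2/2\sigma^2}\int_{|\omega|=1}g(R\omega)\langle X(u),\omega\rangle e^{R\langle u,\omega\rangle}\,d\omega\,dR=0\quad\text{for all }u.\tag{2}$$

This holds for $g_\tau$ and every $\sigma$. By uniqueness of Laplace transforms, the inner integral vanishes for almost every $R$. As before, almost every $R$ works for all homogeneous $X\in\mathcal X$ and all $u$ at once.

Choose such an $R_0$ for which $g_\tau(R_0\omega)$ is not almost everywhere constant in $\omega$. Set $g(w)=g_\tau(R_0w/|w|)$. Rescaling $u$ shows that the inner integral in (2) vanishes for this $g$ and every $R$. ∎

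Call a line $u+\mathbb R\xi$ *horizontal* if $\langle X(u+t\xi),\xi\rangle=0$ for all $t\in\mathbb R$ and $X\in\mathcal X$. Dilations and coordinate permutations preserve horizontality. Let $\Omega$ be the union of the horizontal lines that miss the origin. By Hilbert's basis theorem, horizontality is given by finitely many polynomial equations in $(u,\xi)$, so $\Omega$ is semialgebraic.

**Lemma A.2 (Horizontal lines).** *The set $\Omega$ has nonempty interior.*

*Proof.* Take $g$ from Lemma A.1. Differentiate $X(g*\gamma_\sigma)=0$ repeatedly in $\sigma^2$, use the heat equation, and let $\sigma\to0$. This gives $X\Delta^lg=0$ in the sense of distributions, for all $l\ge0$.

Define $D_0=X$ and $D_{l+1}=\Delta D_l-D_l\Delta$. Each $D_l$ is a linear combination of the operators $\Delta^{l-i}X\Delta^i$, so $D_lg=0$. By induction, $D_l$ has order at most $l+1$, and its symbol of that order is

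$$(2\xi\cdot\nabla_u)^l\langle X(u),\xi\rangle=2^l\,\frac{d^l}{dt^l}\langle X(u+t\xi),\xi\rangle\Big|_{t=0}.$$

Let $\mathcal D$ consist of these operators for all $X\in\mathcal X$ and all $l$. In case (ii), add the operator $\langle u,\nabla\rangle$, which also annihilates $g$. If all symbols from $\mathcal D$ vanish at $(u,\xi)$ with $\xi\ne0$, then $u+\mathbb R\xi$ is horizontal. In case (ii), we also have $\xi\perp u$.

Suppose that $\Omega$ has empty interior. Choose a proper algebraic set $\Sigma$ containing $\Omega$ and the origin. In case (i), let it also contain $\{\langle X_0(u),u\rangle=0\}$.

*The function $g$ is locally constant off $\Sigma$.* At $u\notin\Sigma$, the symbols have no common zero $\xi\ne0$. A zero not parallel to $u$ would put $u$ in $\Omega$. A zero parallel to $u$ is excluded by $X_0$ in case (i) and by $\langle u,\nabla\rangle$ in case (ii).

By compactness of the unit sphere, finitely many operators $L_i\in\mathcal D$, of orders $o_i\le o$, already have this property near $u$. Then $\sum_i\Delta^{o-o_i}L_i^2$ is elliptic near $u$ and annihilates $g$. So $g$ agrees almost everywhere near $u$ with a smooth function. As $g$ takes only two values, that function is locally constant.

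*The function $g$ jumps across a hypersurface.* Outside a closed subset of codimension at least two, $\Sigma$ is a smooth hypersurface, and the complement of that subset in $V$ is connected. Since $g$ is not constant, it takes different values on the two sides of $\Sigma$ somewhere. So on some ball that avoids the origin, $g=\mathbb 1\{\phi>0\}$ almost everywhere, where $\phi$ is smooth, $\nabla\phi\ne0$, and $\{\phi=0\}$ is nonempty.

*The normals to the jump are horizontal.* Let $L\in\mathcal D$ have order at most $o$, and symbol $p$ of order $o\ge1$. Using $\phi$ as a coordinate, we find

$$0=\phi^{o-1}Lg=(-1)^{o-1}(o-1)!\;p(u,\nabla\phi)\,\delta(\phi)+\text{a locally bounded function}.$$

Thus $p(u,\nabla\phi(u))=0$ on $\{\phi=0\}$. All normal lines of this hypersurface are therefore horizontal, and they cover an open set.

In case (ii), each normal is perpendicular to its nonzero foot point, so it misses the origin. In case (i), horizontal lines through the origin lie in the proper algebraic set $\{\langle X_0(u),u\rangle=0\}$. In both cases $\Omega$ contains a nonempty open set, a contradiction. ∎

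**Lemma A.3 (Ties are preserved).** *If $X\in\mathcal X$ and $u_i=u_j$, then $X_i(u)=X_j(u)$.*

*Proof.* By Lemma A.2 and semialgebraic selection, there is a smooth map $\xi$ on an open set such that $u+\mathbb R\xi(u)$ is horizontal and $u,\xi(u)$ are linearly independent. Fix $u^*$ in this set with distinct coordinates, and let $\xi^*=\xi(u^*)$.

Let $b_1,\dots,b_{n-3}$ be a basis of a complement $B$ of $\operatorname{span}(u^*,\xi^*)$ in $V$. For $\lambda$ near 1, $t\in\mathbb R$ and small $b\in B$, define

$$\Gamma(\lambda,t,b)=\lambda(u^*+b)+t\,\xi(u^*+b).$$

This point lies on a horizontal line with direction $\xi(u^*+b)$. The Jacobian of $\Gamma$ at $(1,t,0)$ is

$$J(t)=\det\big(u^*,\ \xi^*,\ b_1+tD\xi(u^*)b_1,\ \dots,\ b_{n-3}+tD\xi(u^*)b_{n-3}\big).$$

It is a polynomial of degree at most $n-3$, and $J(0)\ne0$.

The $n$ points $(\xi^*_i,u^*_i)$ of the plane are distinct. They are not collinear, because $\mathbf 1,u^*,\xi^*$ are linearly independent. By Ungar's theorem they determine at least $n-2$ non-vertical directions. So the numbers

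$$t_{ij}=-\frac{u_i^*-u_j^*}{\xi_i^*-\xi_j^*},\qquad\xi^*_i\ne\xi^*_j,$$

take at least $n-2$ values. One of them satisfies $J(t_{ij})\ne0$.

Hence $\Gamma$ is a local diffeomorphism at $(1,t_{ij},0)$, and it maps this point to a point $w^*$ of the mirror $\{u_i=u_j\}$. Every $w$ near $w^*$ then lies on a horizontal line whose direction $\eta$ has $\eta_i\ne\eta_j$.

Suppose $w$ is on the mirror, and let $s$ swap coordinates $i$ and $j$. The line $w+\mathbb Rs\eta$ is also horizontal. So $X(w)$ is orthogonal to $\eta-s\eta=(\eta_i-\eta_j)(e_i-e_j)$.

The polynomial $X_i-X_j$ thus vanishes on an open part of this mirror, and hence on all of it. This holds for every $X\in\mathcal X$, so permutation invariance gives the claim for all pairs. ∎

In particular, $\mathcal P$ contains a nonzero polynomial. Otherwise the constant field $e_1-e_2$ would belong to $\mathcal X$.

**Lemma A.4 (Full rank).** *There are $Nk$ polynomials of the form $U\mapsto P(Ua)$, with $P\in\mathcal P$ and $a\in\mathbb R^k$, that form a map $\Psi:V^k\to\mathbb R^{Nk}$ with $\det D\Psi\not\equiv0$.*

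*Proof.* Suppose not. Linear algebra over the field of rational functions gives a nonzero polynomial map $W:V^k\to V^k$ such that

$$\langle W(U)a,\nabla P(Ua)\rangle=0\quad\text{for all }U,\ a,\ P.\tag{3}$$

Fix $U$ and $a\ne0$. The matrix $U_u=U+(u-Ua)a^\top/|a|^2$ satisfies $U_ua=u$, so the field $X(u)=W(U_u)a$ belongs to $\mathcal X$. Apply Lemma A.3 at $u=Ua$. Writing $U_i$ and $W_i$ for the rows of $U$ and $W(U)$, we get

$$a\perp U_i-U_j\ \Longrightarrow\ a\perp W_i-W_j.$$

Since $k\ge2$, the matrices $U$ with $W(U)\ne0$ and no three rows collinear form a nonempty open set. For such $U$, we have $W_i-W_j=\kappa_{ij}(U_i-U_j)$ for scalars $\kappa_{ij}$. Summing around a triangle shows that its three scalars agree, so all $\kappa_{ij}$ equal one number $\kappa$. Both matrices are centered, so $W(U)=\kappa U$ with $\kappa\ne0$.

Now (3) and Euler's identity give $P(Ua)=0$ on this open set, for all $P\in\mathcal P$. Every $P$ is then zero, a contradiction. ∎

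**Proof of part (a).** The empirical law of the pairs (parameters, row) converges almost surely to $\nu_Z$. Let $Z'$ be a conditionally independent copy of $Z$ given all these pairs. Then $\nu_{Z'}=\nu_Z$ almost surely. By (1), $(\bar z,\Psi(U))$ takes the same value on both copies, so it is almost surely a measurable function of the parameters and the infinite table.

Almost surely $\det D\Psi(U)\ne0$. The set

$$\{\tilde U:\Psi(\tilde U)=\Psi(U),\ \det D\Psi(\tilde U)\ne0\}$$

is discrete and semialgebraic, hence finite. Adding $\mathbf 1\bar z^\top$ to its elements gives the required list.

Similarly, $z_b$ is almost surely a function of $(\theta_j,v_j)_{j\ge1}$, and the same function works under both hypotheses. Consider the test that asks whether $z_b$ is the first row of a listed matrix. It accepts almost surely under $H_1$. It rejects almost surely under $H_0$, because $z_0$ has a density and is independent of the list.

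The two infinite views therefore have total variation distance 1. By martingale convergence, $\mathrm{Adv}_m(T)$ increases to 1. ∎

**Proof of part (b).**

*Step 1: a polynomial that detects ties.* Let $P_1,\dots,P_s$ be a maximal algebraically independent subset of $\mathcal P$. By the Jacobian criterion, their gradients span those of all $P\in\mathcal P$ at generic points.

Suppose their restrictions to the mirror $\{u_1=u_2\}$ were algebraically independent. Then $\nabla P_1,\dots,\nabla P_s,e_1-e_2$ would be linearly independent at some point of the mirror. Project $e_1-e_2$ onto the orthogonal complement of these gradients and multiply by their Gram determinant. The result is a field in $\mathcal X$ that violates Lemma A.3.

So some nonzero polynomial $Q$ in $P_1,\dots,P_s$ vanishes on this mirror. We may take $Q$ homogeneous in $u$. Being symmetric, it vanishes on every mirror.

*Step 2: coincidences are linear.* Use $u_i-u_n$, $i<n$, as coordinates on $V$. Let $K\subset\mathbb C$ be the algebraic closure of the countable field generated by the coefficients of $Q$ and $\mathcal P$. Call $U$ *generic* if its $Nk$ coordinates are algebraically independent over $K$. Almost every $U$ is generic.

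Let $U,U'$ be generic, with $P(Ua)=P(U'a)$ for all $P$ and $a$. Then $Q(Ua)=Q(U'a)$, and this polynomial in $a$ is nonzero. Factor $Q$ over $K$. Since $k\ge3$, Bertini's theorem shows that each nonlinear irreducible factor stays irreducible after the substitution $u=Ua$. The form $\langle U'_i-U'_j,a\rangle$ divides $Q(U'a)$, so

$$\langle U_i'-U_j',a\rangle=\kappa_{ij}\,\ell_{ij}(Ua)$$

for some linear factor $\ell_{ij}$ of $Q$ over $K$ and some nonzero $\kappa_{ij}\in\mathbb C$.

For $i<j<n$, the form $\kappa_{in}\ell_{in}-\kappa_{jn}\ell_{jn}-\kappa_{ij}\ell_{ij}$ vanishes on the range of $U$. As $U$ is generic and $k\ge3$, restriction to this range is injective on the span of any three forms defined over $K$. So the form is zero. The forms $\ell_{in}$ and $\ell_{jn}$ are independent because $U'$ is generic, and hence $\kappa_{in}/\kappa_{jn}\in K$. It follows that $U'=\lambda AU$ for a matrix $A$ over $K$ and a scalar $\lambda$.

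Take a nonzero $P\in\mathcal P$, of degree $d$. The first two columns $u,\tilde u$ of $U$ satisfy $P(Au)P(\tilde u)=P(u)P(A\tilde u)$. By genericity this is a polynomial identity. So $P\circ A$ is a $K$-multiple of $P$, which gives $\lambda^d\in K$ and thus $\lambda\in K$.

Therefore $H=\lambda A$ is defined over $K$, and $U'=HU$. Genericity of $U$ now shows that $H$ is real and that $P\circ H=P$ for all $P\in\mathcal P$. Genericity of $U'$ shows that $H$ is invertible.

*Step 3: the symmetry group.* Let $G$ be the real algebraic group of invertible linear maps of $V$ that fix every $P\in\mathcal P$. An element $Y$ of its Lie algebra is a linear field in $\mathcal X$. By Lemma A.3, every $e_i-e_j$ is an eigenvector of $Y^\top$, so $Y$ is scalar. It annihilates a nonzero homogeneous polynomial of positive degree, so $Y=0$. Hence $G$ is finite.

The group $G$ contains $S_n$, which acts irreducibly on $V$. Any $G$-invariant inner product is thus a multiple of the standard one, and $G\subset O(V)$. The reflections in $G$ generate an irreducible reflection group of rank $N\ge9$ that contains $S_n$, which has type $A_N$. By Section 2.2, this group equals $S_n$. So $G$ permutes the roots $e_i-e_j$, and $G\subset S_n\times\{\pm1\}$.

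Finally, the two copies $Z,Z'$ from part (a) almost surely have generic centered parts. By (1) and Steps 2 and 3, they almost surely differ only by a permutation and possibly the reflection about $\bar z$. The orbit of $Z$ under these operations is therefore almost surely a function of the parameters and the table. ∎

### A.3 Proof of Theorem 5.1

Implied constants depend only on $r$, and $n$ is large in terms of $r$ and $\rho$. By invariance of $\Lambda$, assume that every feature has mean 0 and variance 1.

Consider one feature and drop its index. Then $x\sim\mathcal N(0,I_n)$ and $v=\beta x_1+\sqrt{1-\beta^2}\,\eta$, where $\eta$ is an independent standard normal. Here $\beta=\rho_j$ under $H_1$ and $\beta=0$ under $H_0$. Put

$$M=\sqrt n\,\frac{\mathrm{med}-\hat\mu}{\hat\sigma},\qquad\Phi=M\,\mathrm{He}_r\!\left(\frac{v-\hat\mu}{\hat\sigma}\right),\qquad\Phi^0=M\,\mathrm{He}_r(v).$$

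Thus $\sqrt n\,\Lambda=\sum_j\Phi_j$.

**Moments.** The variables $\hat\mu$, $\hat\sigma-1$ and $1/\hat\sigma-1$ are $O(n^{-1/2})$ in each fixed $L^p$ norm. For $t>0$, let $p_t=\Pr(x_1\ge t)$. Chernoff's bound gives

$$\Pr(\mathrm{med}\ge t)\le\big(4p_t(1-p_t)\big)^{n/2}\le e^{-nt^2/4}.$$

The second step uses $(1-2p_t)^2\ge1-e^{-t^2/2}$, which compares the Gaussian measures of a square and its inscribed disc. So each fixed moment of $M$ is bounded, and $\mathbb EM=0$ by symmetry. By Hölder's inequality,

$$\|\Phi^0\|_2=O(1),\qquad\|\Phi-\Phi^0\|_2=O(n^{-1/2}).\tag{4}$$

**Mean of the score.** The vector $w=(x-\hat\mu\mathbf 1)/\hat\sigma$ is independent of $(\hat\mu,\hat\sigma,\eta)$, and $M$ is a function of $w$. Under $H_0$, this gives $\mathbb E\Phi=0$.

Under $H_1$, write

$$v=\beta(\hat\sigma w_1+\hat\mu)+\sqrt{1-\beta^2}\,\eta,\qquad\frac{v-\hat\mu}{\hat\sigma}=\beta w_1+\frac{\sqrt{1-\beta^2}\,\eta-(1-\beta)\hat\mu}{\hat\sigma}.$$

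Given $w$, the conditional expectations of $\mathrm{He}_r$ at these two arguments are polynomials in $w_1$ of degree at most $r$. Their coefficients differ by $O(n^{-1/2})$. For $l\le r$, symmetry and $\|w_1^l-x_1^l\|_2=O(n^{-1/2})$ give

$$\mathbb E[Mw_1^l]=\mathbb E\Big[M\Big(\tfrac1n\sum_iw_i^l-\mathbb Ex_1^l\Big)\Big]=O(n^{-1/2}).$$

Therefore $\mathbb E\Phi=\mathbb E\Phi^0+O(1/n)$.

Bahadur's representation [3] and the moment bounds give

$$M-n^{-1/2}\sum_i\big(\sqrt{\pi/2}\,\operatorname{sign}x_i-x_i\big)\to0\quad\text{in }L^2 .$$

Since $\mathbb E[\mathrm{He}_r(v)\mid x]=\beta^r\mathrm{He}_r(x_1)$, we obtain

$$\beta^{-r}\sqrt n\,\mathbb E\Phi^0=\mathbb E\Big[M\,n^{-1/2}\sum_i\mathrm{He}_r(x_i)\Big]\to\sqrt{\pi/2}\;\mathbb E[\operatorname{sign}(x_1)\mathrm{He}_r(x_1)]=\mathrm{He}_{r-1}(0).$$

As $r\equiv1\pmod4$ and $r\ge5$, the limit equals $(r-2)!!\ge3$. So $\mathbb E\Lambda\ge2m\rho^r/n$ under $H_1$, while $\mathbb E\Lambda=0$ under $H_0$.

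**Low-degree components.** We claim that, under either hypothesis, the projection of $\Phi^0$ onto polynomials of degree less than $r$ has norm $O(n^{-1/2})$.

Let $R(x,v)$ be such a polynomial with $\|R\|_2=1$, and put $\tilde R=\mathbb E[\mathrm{He}_r(v)R\mid x]$. Then $\tilde R$ is a polynomial in $x$ of degree less than $2r$, and $\|\tilde R\|_2\le\|\mathrm{He}_r(v)\|_4\|R\|_4=O(1)$.

The variable $\mathrm{He}_r(v)$ is orthogonal to all polynomials of lower degree in $(x_1,v)$, so $\mathbb E[\tilde R\mid x_2,\dots,x_n]=0$. Thus $\tilde R$ contains only Hermite monomials that involve $x_1$.

A monomial of degree less than $2r$ involves fewer than $2r$ coordinates. Since $M$ is symmetric, its projection onto those that involve $x_1$ has squared norm at most $(2r/n)\,\mathbb EM^2$. Hence $\mathbb E[\Phi^0R]=\mathbb E[M\tilde R]=O(n^{-1/2})$, which proves the claim.

**Variance of the score.** Two features $j\ne l$ depend on each other only through the vectors $(\langle a_j,z_i\rangle/|a_j|)_{i=0}^n$ and $(\langle a_l,z_i\rangle/|a_l|)_{i=0}^n$. These are standard Gaussian with cross-covariance $cI$, where $c=\cos\angle(a_j,a_l)$. Averaging over a feature's own noise does not increase the norm of any Hermite component. Mehler's formula, the claim and (4) therefore give

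$$|\operatorname{Cov}(\Phi^0_j,\Phi^0_l)|=O\big(|c|/n+|c|^r\big),\qquad|\operatorname{Cov}(\Phi_j-\Phi_j^0,\Phi_l-\Phi_l^0)|=O(|c|/n).$$

Using $\operatorname{Var}(A+B)\le2\operatorname{Var}A+2\operatorname{Var}B$, we obtain under both hypotheses

$$\operatorname{Var}(\sqrt n\,\Lambda)=O\big(m+m^2c_1/n+m^2c_r\big).$$

Both means of $\sqrt n\,\Lambda$ lie at least $m\rho^r/\sqrt n$ from the rescaled threshold, on the correct sides. Chebyshev's inequality bounds each error probability by $O\big(\rho^{-2r}(n/m+c_1+nc_r)\big)$. ∎
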